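# The Exact Convergence Exponent of the Explicit Spectral Fletcher-Reeves Method for Convex Bi-criteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence exponent of the explicit spectral Fletcher-Reeves method (SFRCG) of Elboulqe and El Maghri for two convex criteria with Lipschitz gradients and a bounded level set. If $\rho_1$ is the Armijo constant, the exponent is $\min\{\rho_1/(2-\rho_1),\,1/3\}$. Every smaller exponent is guaranteed independently of the dimension, and every larger one fails on problems whose dimension grows with the number of iterations. The ceiling $1/3$ is caused by one branch of the formula that combines the two gradients. After a one-line change of this branch, the normalized direction is always a projection of the previous one, and the exponent becomes $\rho_1/(2-\rho_1)$ for all $\rho_1\in\,]0,1[$.

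**Keywords.** Multicriteria optimization, spectral conjugate gradient method, Armijo line search, worst-case complexity, projection methods.

## 1 Introduction

When several criteria compete, one expects a numerical method to approach Pareto optima, and to do so at a known speed. Both guarantees are available for the steepest descent method [6, 13], which needs no scalarization. With suitable stepsizes, its error on smooth convex problems is $O(1/k)$ [7, 16]. The speed of conjugate gradient (CG) methods is much less understood.

We consider the problem

$$(P)\quad \underset{x\in\mathbb R^n}{\text{Minimize}}\ F(x):=\big(F_1(x),F_2(x)\big),$$

where $F_1$ and $F_2$ are convex with Lipschitz gradients. As in [16], the error is measured by the gap

$$G(x)=\sup_{z\in\mathbb R^n}\ \min_{i=1,2}\ \big(F_i(x)-F_i(z)\big). \tag{1}$$

It vanishes exactly at the weakly efficient points, and equals $F_1(x)-\inf F_1$ when $F_1=F_2$.

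The spectral Fletcher-Reeves scheme reads

$$x^{k+1}=x^k+t_kd^k,\qquad d^0=-g^0,\qquad d^k=-\theta_kg^k+\beta_kd^{k-1}, \tag{2}$$

$$\beta_k=\frac{\|g^k\|^2}{\|g^{k-1}\|^2},\qquad \theta_k=\frac{\langle g^k-g^{k-1},d^{k-1}\rangle}{\|g^{k-1}\|^2}. \tag{3}$$

For one criterion, $g^k$ is the gradient and the scheme is due to Zhang, Zhou and Li [18]. Elboulqe and El Maghri [5] found an explicit convex combination $g^k$ of two gradients for which $d^k$ is a sufficient descent direction for both criteria, whatever the steplength. With Armijo backtracking this is the SFRCG method, and they proved that $\liminf\|g^k\|=0$. Made quantitative, their argument gives $\min_{l\le k}\|g^l\|^2=O(1/\log k)$.

Multicriteria CG methods go back to [11]. Other directions with guaranteed descent are given in [2], and global convergence of the pure vector Fletcher-Reeves method under suitable Wolfe-type conditions was recently obtained in [12]. Polynomial complexity bounds are known for CG methods with a safeguard, such as restart tests [3], a fallback to accelerated gradient steps [9], or a damping of $\beta_k$ [10]. Without safeguards, Powell [15] observed that Fletcher-Reeves directions can remain almost orthogonal to the gradient, and poor worst-case behaviour of CG methods is discussed in [14]. The closest quantitative result we know is the non-asymptotic bound of Das Gupta, Freund, Sun and Taylor [4], for one strongly convex criterion and exact line search.

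We know of no published polynomial rate for an unrestarted, undamped Fletcher-Reeves scheme on general smooth convex functions, even for one criterion. SFRCG also raises a more specific question. Its weight minimizes over $[0,1]$ a quadratic which may be concave. Both endpoints can then give sufficient descent, and the convergence proof of [5] does not distinguish between them. *Does the choice of the endpoint affect the speed of the method?*

We show that it does. With $\rho_1$ the Armijo constant, the dimension-free worst-case exponent of SFRCG on smooth convex problems with a bounded level set is

$$\nu^*=\min\Big\{\frac{\rho_1}{2-\rho_1},\ \frac13\Big\}. \tag{4}$$

First, we show that $d^k/\|g^k\|^2$ is the projection of its predecessor onto a wedge, except at certain iterations, called jumps, where the formula of [5] selects the far face. Next, we prove the rate $O(k^{-\nu})$ for every $\nu<\nu^*$. For a variant without jumps we obtain $O(k^{-\rho_1/(2-\rho_1)})$ (Theorem 2.1). Finally, we prove that neither exponent can be increased (Theorem 3.1). Thus the endpoint rule costs nothing in the exponent when $\rho_1\le1/2$, and it limits the exponent when $\rho_1>1/2$.

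## 2 The rate of the SFRCG method

### 2.1 The descent scheme as a projection

Put $g_i^k=\nabla F_i(x^k)$ and $g^k(\lambda)=\lambda g_1^k+(1-\lambda)g_2^k$. The point $x^k$ is *Pareto critical* if $g^k(\lambda)=0$ for some $\lambda\in[0,1]$. In this subsection $x^k$ is not critical. We use the variables

$$u^k=\frac{d^k}{\|g^k\|^2},\qquad u^{-1}=0,\qquad s_k=t_k\|g^k\|^2,$$

so that $x^{k+1}=x^k+s_ku^k$. By induction, (2)–(3) are equivalent to

$$u^k=u^{k-1}-\alpha_kg^k,\qquad \alpha_k=\frac{\theta_k}{\|g^k\|^2},\qquad \theta_k=1+\langle g^k,u^{k-1}\rangle, \tag{5}$$

and they imply $\langle g^k,u^k\rangle=-1$. With $\vartheta_i^k=1+\langle g_i^k,u^{k-1}\rangle$, the coefficients $a_k,b_k$ of [5, (15)–(16)] are given by

$$b_k=\vartheta_2^k\langle g_1^k,g_2^k\rangle-\vartheta_1^k\|g_2^k\|^2,\qquad a_k+b_k=\vartheta_2^k\|g_1^k\|^2-\vartheta_1^k\langle g_1^k,g_2^k\rangle. \tag{6}$$

SFRCG takes $g^k=g^k(\lambda_k)$, where $\lambda_k$ is the following minimizer of $q_k(\lambda)=\frac12a_k\lambda^2+b_k\lambda$ over $[0,1]$:

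$$\lambda_k=\begin{cases}1,&\text{if } 0\le a_k\le-b_k,\ \text{ or } a_k<0\text{ and }a_k+2b_k\le0,\\ 0,&\text{if } a_k\ge0\text{ and }b_k>0,\ \text{ or } a_k<0\text{ and }a_k+2b_k>0,\\ -b_k/a_k,&\text{if } 0\le-b_k<a_k.\end{cases} \tag{7}$$

We call *projected SFRCG* (PSFRCG) the method which uses (7) when $a_k\ge0$ and, when $a_k<0$, takes

$$\lambda_k=1\ \text{ if }\ \frac{\vartheta_1^k}{\|g_1^k\|}\ge\frac{\vartheta_2^k}{\|g_2^k\|},\qquad \lambda_k=0\ \text{ otherwise}. \tag{8}$$

**Definition 2.1** *The descent wedge at $x^k$ is $C_k=\{u:\langle g_i^k,u\rangle\le-1,\ i=1,2\}$. Iteration $k$ is a jump if $\theta_k<0$.*

The inclusion $u^k\in C_k$ is the sufficient descent property of [5, Proposition 2.1].

**Proposition 2.1** *Let $F_1$ and $F_2$ be convex.*

*(i) For both methods, $u^k\in C_k$. If $k$ is not a jump, then $u^k$ is the projection of $u^{k-1}$ onto $C_k$.*

*(ii) PSFRCG has no jumps.*

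*(iii) At a jump of SFRCG, we have $\lambda_k\in\{0,1\}$, so that $g^k=g_i^k$ for some $i$. If $j$ is the other index, then*

$$\|g_1^k+g_2^k\|^2\le\|g_i^k\|^2-\|g_j^k\|^2. \tag{9}$$

*In particular, $\|g_j^k\|\le\|g_i^k\|$ and $\langle g_1^k,g_2^k\rangle\le0$.*

**Proof** We drop the index $k$ where possible. Put

$$\theta(\lambda)=1+\langle g(\lambda),u^{k-1}\rangle,\qquad u(\lambda)=u^{k-1}-\frac{\theta(\lambda)g(\lambda)}{\|g(\lambda)\|^2},\qquad \Psi(\lambda)=\frac{\theta(\lambda)}{\|g(\lambda)\|}.$$

The function $\theta(\lambda)\langle g_1-g_2,g(\lambda)\rangle-(\vartheta_1-\vartheta_2)\|g(\lambda)\|^2$ is affine, and its values at $0$ and $1$ are those in (6). It therefore equals $q'(\lambda)$, which gives

$$q'(\lambda)=-\|g(\lambda)\|^2\langle g_1-g_2,u(\lambda)\rangle=-\|g(\lambda)\|^3\,\Psi'(\lambda). \tag{10}$$

If $a_k\ge0$, it follows that (7) maximizes $\Psi$ over $[0,1]$. If $a_k<0$, then $\Psi'$ can only change sign from negative to positive, so (8) maximizes $\Psi$.

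(i) For both methods, $q'(\lambda_k)(\lambda-\lambda_k)\ge0$ on $[0,1]$. By (10), this says $\langle g(\lambda),u^k\rangle\le\langle g^k,u^k\rangle=-1$. If $\alpha_k\ge0$, then for every $v\in C_k$,

$$\langle u^{k-1}-u^k,v-u^k\rangle=\alpha_k\big(\langle g^k,v\rangle+1\big)\le0, \tag{11}$$

which characterizes the projection.

(ii) We have $\theta_0=1$. For $k\ge1$, some $j$ satisfies $\langle g_j^{k-1},u^{k-1}\rangle=-1$, and the convexity of $F_j$ gives $\vartheta_j^k\ge0$. Hence $\max\Psi\ge0$.

(iii) By the same argument, a jump requires $a_k<0$, so $\lambda_k\in\{0,1\}$. Exchanging the criteria replaces $\lambda$ by $1-\lambda$, so we may suppose that $\lambda_k=1$ minimizes $q$. Then $\vartheta_1<0\le\vartheta_2$, $a_k+b_k\le0$ and $a_k+2b_k\le0$. With $\pi=-\langle g_1,g_2\rangle$, the last two inequalities read

$$\vartheta_2\|g_1\|^2\le|\vartheta_1|\pi,\qquad |\vartheta_1|\big(\|g_2\|^2-\pi\big)\le\vartheta_2\big(\pi-\|g_1\|^2\big).$$

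Inequality (9) means $\pi\ge\|g_2\|^2$. If it fails, then $\vartheta_2>0$, $\pi>\|g_1\|^2$ and

$$\frac{\|g_2\|^2-\pi}{\pi-\|g_1\|^2}\le\frac{\vartheta_2}{|\vartheta_1|}\le\frac{\pi}{\|g_1\|^2}.$$

This gives $\pi\ge\|g_1\|\|g_2\|$. The gradients then point in opposite directions and $x^k$ is critical, a contradiction. □

**Remark 2.1** Take $g_1^k=(1,0)$, $g_2^k=(-\frac14,\frac14)$ and $u^{k-1}=(-5,-8)$. Only the second inequality defining $C_k$ is violated, and the projection is $(-\frac92,-\frac{17}2)$. However, $a_k=-\frac{19}{16}$ and $b_k=\frac7{16}$. So SFRCG crosses the wedge and returns $u^k=(-1,-8)$.

### 2.2 The steplength

Both algorithms use the line search of [5].

**SFRCG and PSFRCG algorithms**

- **Step 0.** Take $x^0\in\mathbb R^n$, $\rho_1\in\,]0,1[$, $\rho_2>0$ and $k=0$.
- **Step 1.** If $x^k$ is Pareto critical, put $g^k=0$ and stop.
- **Step 2.** Obtain $\lambda_k$ from (7), modified by (8) for PSFRCG, and $u^k$ from (5).
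- **Step 3.** Let $s_k$ be the largest number $s=2^{-p}\|g^k\|^2$, $p=0,1,\dots$, such that
$$F_i(x^k+su^k)<F_i(x^k)-\rho_1s-\rho_2s^2\|u^k\|^2,\qquad i=1,2. \tag{12}$$
- **Step 4.** Put $x^{k+1}=x^k+s_ku^k$, increase $k$ and return to Step 1.

The following hypothesis is in force for the rest of this section.

**Assumption A**

1. $F_1$ and $F_2$ are convex, with $L$-Lipschitz gradients on $\mathbb R^n$.
2. The level set $\mathcal L=\{x:F_i(x)\le F_i(x^0),\ i=1,2\}$ has diameter at most $R$.

**Proposition 2.2** *Let $c_0=\min\{1,(1-\rho_1)/(L+2\rho_2)\}$. For both methods,*

$$s_k\ge\frac{c_0}{\|u^k\|^2},\qquad G(x^k)\ge G(x^{k+1})+\rho_1s_k,\qquad G(x^0)\le\frac{LR^2}2. \tag{13}$$

**Proof** Since $u^k\in C_k$, we have $F_i(x^k+su^k)\le F_i(x^k)-s+\frac L2s^2\|u^k\|^2$. Thus Step 3 terminates, and a rejection of $2s_k$ implies $(L+2\rho_2)s_k\|u^k\|^2\ge1-\rho_1$. If the first trial is accepted, then $s_k\|u^k\|^2=\|g^k\|^2\|u^k\|^2\ge1$.

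The second inequality follows from (1) and (12).

For $x\in\mathcal L$, the supremum in (1) is attained at some $z\in\mathcal L$. This point is weakly efficient, so a convex combination of the criteria has zero gradient at $z$. Hence $G(x)\le\frac L2\|x-z\|^2$. □

### 2.3 Rate of convergence

Fix $K\ge1$ with $G(x^K)>0$, and let $z\in\mathcal L$ attain the supremum defining $G(x^K)$. Take $r\in[\rho_1/2,\rho_1]$ and put $\eta=\rho_1/r-1\in[0,1]$. For $k\le K$, define

$$\delta_k=\frac r{\rho_1}G(x^K)+r\sum_{l=k}^{K-1}s_l,\qquad v^k=\frac{z-x^k}{\delta_k},\qquad V_k=\frac R{\delta_k}.$$

By (12), $F_i(x^k)-F_i(z)\ge(1+\eta)\delta_k$. Hence $\delta_0\le LR^2/2$ and, by convexity,

$$\langle g_i^k,v^k\rangle\le-1-\eta,\qquad\|v^k\|\le V_k,\qquad\|g_i^k\|\ge1/V_k. \tag{14}$$

In particular $v^k\in C_k$, so a projection cannot increase the distance to $v^k$. This is the Fejér property of relaxation methods [1]. It amounts to following the point $x^k+\delta_ku^k$, a device similar to one used for the heavy-ball method [8]. The main difficulty is to bound the loss at jumps. For $k<K$, (5) gives

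$$D_k:=\|u^k-v^k\|^2-\|u^{k-1}-v^k\|^2=2\alpha_k\big(1+\langle g^k,v^k\rangle\big)-\|u^k-u^{k-1}\|^2. \tag{15}$$

**Lemma 2.1** *(i) If $k$ is not a jump, then $D_k\le-2\eta\alpha_k\le0$.*

*(ii) If $k$ is a jump, then $D_k\le V_k^2$.*

*(iii) Let $\eta>0$, let $k'<k$ be consecutive jumps, and put $\ell=\sum_{l=k'}^{k-1}s_l\|u^l\|$. Then*

$$D_k\le\frac{4L\ell V_k^3}\eta+2\eta\sum_{k'<l<k}\alpha_l.$$

**Proof** Assertion (i) follows from (14) and (15).

At a jump with $g^k=g_i^k$, put $J=\|u^k-u^{k-1}\|=|\theta_k|/\|g_i^k\|$ and $\omega=-\langle g_i^k,v^k\rangle/\|g_i^k\|\in[0,V_k]$. Then

$$D_k\le2J\omega-J^2\le\min\{\omega^2,\ 2JV_k\}, \tag{16}$$

which proves (ii). It also proves (iii) when $L\ell V_k\ge\eta/3$.

Suppose now that $L\ell V_k<\eta/3$. By (14), $L\ell\le\|g_i^k\|$. Let $j\ne i$ be the other index. There are two cases.

*Case $g^{k'}=g_i^{k'}$.* Let $k''\in[k',k-1]$ be the last index with $\langle g_i^{k''},u^{k''}\rangle=-1$. For $k''<l<k$, we have $g^l=g_j^l$ and $\alpha_l\ge0$. Convexity gives $\langle g_i^l,u^{l-1}\rangle\ge\langle g_i^{l-1},u^{l-1}\rangle$ for every $l\ge1$. Summing and using (5), we obtain

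$$|\theta_k|\le\sum_{k''<l<k}\alpha_l\langle g_1^l,g_2^l\rangle.$$

By Proposition 2.1(iii),

$$\langle g_1^l,g_2^l\rangle\le\langle g_1^k,g_2^k\rangle+2L\ell\|g_i^k\|+L^2\ell^2\le3L\ell\|g_i^k\|.$$

Hence $J\le3L\ell\sum_{k'<l<k}\alpha_l$, and (16) gives $D_k\le2\eta\sum_{k'<l<k}\alpha_l$.

*Case $g^{k'}=g_j^{k'}$.* Then $\|g_i^{k'}\|\le\|g_j^{k'}\|$, so $\|g_i^k\|-\|g_j^k\|\le2L\ell$. By (9), $\|g_1^k+g_2^k\|^2\le4L\ell\|g_i^k\|$. Since $\langle g_j^k,v^k\rangle<0$, we get

$$D_k\le\omega^2\le\frac{\|g_1^k+g_2^k\|^2V_k^2}{\|g_i^k\|^2}\le\frac{4L\ell V_k^2}{\|g_i^k\|}\le4L\ell V_k^3.\qquad\square$$

**Lemma 2.2** *Let $M=\max_{k<K}\delta_k^{1/r}\|u^k\|$ and $E=R\delta_0^{1/r-1}$.*

*(i) If there are no jumps, then $M\le2E$.*

*(ii) If $r<\min\{\rho_1,1/2\}$, then $M\le5E+H$, where $H=\dfrac{4LR^3\delta_0^{1/r-2}}{\eta(1-2r)}$.*

**Proof** Put $W_k=\delta_k^{1/r}\|u^k-v^k\|$ and $\widetilde W_k=\delta_k^{1/r}\|u^{k-1}-v^k\|$. Then

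$$\widetilde W_0\le E,\qquad\big|W_k-\delta_k^{1/r}\|u^k\|\big|\le R\delta_k^{1/r-1}\le E. \tag{17}$$

From $\delta_k-\delta_{k+1}=rs_k$, we get

$$u^k-v^{k+1}=\Big(1+\frac{s_k}{\delta_{k+1}}\Big)(u^k-v^k)+\frac{(1-r)s_k}{\delta_{k+1}}v^k.$$

Bernoulli's inequality gives $1+s_k/\delta_{k+1}\le(\delta_k/\delta_{k+1})^{1/r}$. Moreover,

$$(1-r)s_k\frac{\delta_{k+1}^{1/r-1}}{\delta_k}\le\frac{1-r}r\int_{\delta_{k+1}}^{\delta_k}\delta^{1/r-2}\,d\delta.$$

Therefore

$$\widetilde W_{k+1}\le W_k+R\big(\delta_k^{1/r-1}-\delta_{k+1}^{1/r-1}\big). \tag{18}$$

(i) Here $W_k\le\widetilde W_k$, so $W_k+R\delta_k^{1/r-1}\le2E$. Now apply (17).

(ii) Sum the estimates of Lemma 2.1 with the decreasing weights $\delta_k^{2/r}$. The first jump contributes at most $E^2$. The terms $2\eta\alpha_l$ of Lemma 2.1(iii) are absorbed by Lemma 2.1(i), because earlier weights are larger. Since $2/r>3$, we obtain for all $k<K$

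$$\sum_{l\le k}\delta_l^{2/r}D_l\le E^2+\frac{4LR^3M}\eta\sum_{l<K}s_l\,\delta_{l+1}^{2/r-3}\delta_l^{-1/r}\le E^2+\frac{4LR^3M}{\eta r}\int_0^{\delta_0}\delta^{1/r-3}d\delta=E^2+HM.$$

The increments in (18) have sum at most $E$, and $W_l\le M+E$. Squaring (18) and summing gives

$$W_k^2\le E^2+2E(M+E)+E^2+(E^2+HM).$$

If $M>E$, then $(M-E)^2\le\max_kW_k^2$ by (17). Thus $M^2\le4E^2+(4E+H)M$, which implies $M\le5E+H$. □

We can now state the convergence theorem.

**Theorem 2.1** *Let Assumption A hold.*

*(i) For SFRCG and every $\nu\in\,]0,\nu^*[$, there is a constant $C$, depending only on $\nu,\rho_1,\rho_2,L,R$, such that every iterate with $k\ge1$ satisfies*

$$G(x^k)\le Ck^{-\nu}\qquad\text{and}\qquad\min_{l\le k}\|g^l\|^2\le Ck^{-\nu}. \tag{19}$$

*(ii) For PSFRCG, (19) holds with $\nu=\rho_1/(2-\rho_1)$. More precisely, $G(x^K)\ge\varepsilon>0$ implies*

$$K\le\frac{4R^2}{c_0\,\varepsilon}\Big(\frac{LR^2}{2\varepsilon}\Big)^{2(1-\rho_1)/\rho_1}. \tag{20}$$

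**Proof** By (13), $\delta_k-\delta_{k+1}\ge rc_0\delta_k^{2/r}/M^2$. The convexity of $\delta\mapsto\delta^{1-2/r}$ gives

$$\delta_{k+1}^{1-2/r}-\delta_k^{1-2/r}\ge\Big(\frac2r-1\Big)\delta_k^{-2/r}(\delta_k-\delta_{k+1})\ge\frac{c_0}{M^2}.$$

Summing, we find

$$K\le\frac{M^2}{c_0}\Big(\frac r{\rho_1}G(x^K)\Big)^{1-2/r}.$$

For PSFRCG, take $r=\rho_1$. Lemma 2.2(i) and $\delta_0\le LR^2/2$ then give (20). For SFRCG, take $r\in[\rho_1/2,\min\{\rho_1,1/2\}[$ with $r/(2-r)\ge\nu$, and use Lemma 2.2(ii). This proves the bounds on $G$.

Finally, let $\gamma=\min_{l\le k}\|g^l\|>0$. For $l\le k$, (5) gives

$$\|u^l\|^2-\|u^{l-1}\|^2=\frac{\theta_l(2-\theta_l)}{\|g^l\|^2}\le\frac1{\gamma^2},$$

so $s_l\ge c_0\gamma^2/(k+1)$. Summing (13) over $\lceil k/2\rceil\le l\le k$ yields $\rho_1c_0\gamma^2/2\le G(x^{\lceil k/2\rceil})$. □

**Remark 2.2**

1. If $F_1=F_2$, then $a_k=0$ and the two methods coincide. So (20) applies to the scalar method of [18] with the line search of Step 3.
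2. For small $\varepsilon$, choose $1-\rho_1=1/\log(LR^2/2\varepsilon)$. By (20), PSFRCG then reaches $G<\varepsilon$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ iterations, within a logarithm of the steepest descent bound.

## 3 Worst-case problems

This section shows that both exponents are optimal.

**Theorem 3.1** *Let $\rho_1\in\,]0,1[$, $\rho_2>0$ and $\nu>\nu^*$. There are $L,R,c>0$ with the following property. For every $N$, there are a problem $(P)$ in dimension $O(N)$ and a starting point, satisfying Assumption A with these $L$ and $R$, for which SFRCG gives*

$$G(x^k)\ge c\,k^{-\nu}\qquad\text{and}\qquad\min_{l\le k}\|g^l\|^2\ge c\,k^{-\nu},\qquad1\le k\le N.$$

*If $\nu>\rho_1/(2-\rho_1)$, the same is true for PSFRCG.*

We prescribe the directions, gradients and steplengths, and then fit convex criteria to them. The fitting uses the theorem of Taylor, Hendrickx and Glineur [17, Theorem 4]: finitely many points $x^k$, gradients $h^k$ and values $f^k$ are interpolated by a convex function with $L$-Lipschitz gradient if and only if

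$$B_{jk}:=f^j-f^k-\langle h^k,x^j-x^k\rangle\ge\frac1{2L}\|h^j-h^k\|^2\qquad\text{for all }j,k. \tag{21}$$

The trajectories are indexed by $k\ge m$, with $m$ large, and the starting point is added in Section 3.4. Until then, constants are independent of $m$ and of the indices. The symbol $o(1)$ denotes a quantity tending to $0$ as $m\to\infty$, uniformly in the indices. We write $\operatorname{av}$ for the mean of a periodic sequence.

### 3.1 A family of trajectories

The directions will grow while turning slowly through new dimensions. Fix a smooth compactly supported $\psi:\mathbb R\to\mathbb R$ with $\int\psi=0$ and $\|\psi\|=\|\psi'\|=1$ in $L^2(\mathbb R)$. Put

$$p(\phi)=\psi(\cdot-\phi),\qquad\Gamma(\phi)=\langle p(0),p(\phi)\rangle.$$

The function $\Gamma$ is smooth, even and compactly supported. It satisfies $\Gamma(0)=1$, $\Gamma(\phi)<1$ for $\phi\ne0$, and $\langle p'(\phi),p(\tilde\phi)\rangle=-\Gamma'(\tilde\phi-\phi)$. We work in $L^2(\mathbb R)\times\mathbb R^3$, and $e_1,e_2,e_3$ is the canonical basis of the second factor.

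Each of our two examples will specify:

- constants $\Lambda>0$ and $\rho\in\,]\rho_1,\min\{1,2\rho_1\}[$;
- positive sequences $\hat\theta_k\le1$ and $\hat s_k$ with a common period;
- a set of *jump* indices, either empty or with spacing $(1+o(1))k^{1/3}$, the other indices (including $m$) being *regular*;
- vectors $y^k\in\mathbb R^3$, and numbers $\mu_k\ge0$ which vanish unless $\hat\theta_k=1$.

In both examples, $y_3^{m-1}=y_3^m=0$. Afterwards, $y_3^k$ increases by $2^{-k}$ at each regular index and is unchanged at jumps. This coordinate is negligible in the estimates below and is needed only in Section 3.4.

Define $u^k=(\sigma_kp(\phi_k),-y^k)$, starting from $\sigma_{m-1}^2=\Lambda m^{1+\nu}$ and $\phi_{m-1}=0$. At a jump, $\sigma_k$ and $\phi_k$ are unchanged. At a regular index,

$$\sigma_k^2=\sigma_{k-1}^2+\big(\hat\theta_k(2-\hat\theta_k)+2\mu_k\big)k^\nu-2\langle y^k-y^{k-1},y^k\rangle,\qquad\phi_k=\phi_{k-1}+\frac{\hat\theta_kk^{\nu/2}}{\sigma_k}. \tag{22}$$

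We shall check in each example that $\sum k^{-1-\nu}\|y^k\|<\infty$ and that, at regular indices,

$$\begin{gathered}\sigma_k^2=(\Lambda+o(1))k^{1+\nu},\qquad\sigma_k^2-\sigma_{k-1}^2=O(k^\nu),\\ \|y^k-y^{k-1}\|=o(k^{\nu/2}),\qquad\mu_k=o(k^{-\nu/2}).\end{gathered} \tag{23}$$

Put $w^k=(p(\phi_k)/\sigma_k,0)$, so that $\langle w^k,u^k\rangle=1$. At a regular index, define

$$\alpha_k=\langle u^k-u^{k-1},u^k\rangle,\qquad g^k=-\frac{u^k-u^{k-1}}{\alpha_k},\qquad g_2^k=(1+\mu_k)g^k-\mu_ke_1. \tag{24}$$

At a jump, define $g^k=e_1$ and $g_2^k=g_2^{k-1}+\frac23w^k$.

Let $k$ be regular. By (23), $\phi_k-\phi_{k-1}$ is of exact order $k^{-1/2}$, and Taylor's formula gives

$$\Delta_k:=\sigma_kp(\phi_k)-\sigma_{k-1}p(\phi_{k-1})=\hat\theta_kk^{\nu/2}\big(p'(\phi_k)+O(k^{-1/2})\big). \tag{25}$$

By (22),

$$\alpha_k=\tfrac12\big(\sigma_k^2-\sigma_{k-1}^2+\|\Delta_k\|^2\big)+\langle y^k-y^{k-1},y^k\rangle=(1+\mu_k)\hat\theta_kk^\nu\big(1+O(k^{-1/2})\big)>0.$$

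Therefore

$$g_2^k=\Big(-k^{-\nu/2}\big(p'(\phi_k)+O(k^{-1/2})\big),\ \ \frac{1+O(k^{-1/2})}{\hat\theta_kk^\nu}(y^k-y^{k-1})-\mu_ke_1\Big). \tag{26}$$

The estimate of the $L^2$ component also holds at jumps.

Next, choose $s_k$ so that $s_k/\|g^k\|^2$ is an integer power of $2$. We can place $k^{1+\nu}s_k$ in either $[\hat s_k/2,\hat s_k]$ or $[\hat s_k,2\hat s_k]$. We use the first interval exactly when the sum of the errors $l^{1+\nu}s_l-\hat s_l$, over earlier $l$ congruent to $k$ modulo the period, is positive. These sums then stay bounded. Finally, put

$$x^k=\Big(X^k,\ \sum_{l\ge k}s_ly^l\Big),\qquad X^k=\sum_{l=m}^{k-1}s_l\sigma_lp(\phi_l),$$

so that $x^{k+1}=x^k+s_ku^k$.

**Lemma 3.1** *Let $\kappa=\Lambda\operatorname{av}(\hat s)/\operatorname{av}(\hat\theta)$.*

*(i) The sequence $(x^k)$ is bounded.*

*(ii) Let $h=-k^{-\nu/2}(p'(\phi_k)+o(1))$ be a linear combination of the $p(\phi_l)$ with $k-2\le l\le k$. Then, for all $j\ge m$,*

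$$\langle h,X^k-X^j\rangle=k^{-\nu}\Big(\kappa\big(1-\Gamma(\phi_j-\phi_k)\big)+o(1)\Big).$$

*(iii) Put $E_{ki}=-\langle g_2^k,u^i-u^{i-1}\rangle$. Then $E_{kk}=\hat\theta_k+o(1)$ for regular $k$. There is $\phi_*>0$ such that, for large $m$, we have $E_{ki}\ge(1-\rho/4)\hat\theta_i$ whenever $i$ is regular and $|\phi_i-\phi_k|\le\phi_*$.*

**Proof** Let $\chi$ be a function with bounded values and derivative. Let $j\le j'$ be such that $\phi_j$ and $\phi_{j'}$ lie within a bounded distance of $\phi_k$. This range contains $O(k^{1/2})$ indices, of which $O(k^{1/6})$ are jumps. On it, $l/k$ and $\sigma_l/\sigma_k$ equal $1+O(k^{-1/2})$. Put $\Sigma=\sum_{l=j}^{j'-1}\chi(\phi_l)$. Summation by parts gives

$$\sum_{l=j}^{j'-1}s_l\sigma_l\chi(\phi_l)=\frac{\operatorname{av}(\hat s)\sigma_k}{k^{1+\nu}}\big(\Sigma+O(1)\big),\qquad\int_{\phi_j}^{\phi_{j'}}\chi=\frac{\operatorname{av}(\hat\theta)k^{\nu/2}}{\sigma_k}\big(\Sigma+O(k^{1/6})\big).$$

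Hence

$$\sum_{l=j}^{j'-1}s_l\sigma_l\chi(\phi_l)=(\kappa+o(1))\,k^{-\nu/2}\Big(\int_{\phi_j}^{\phi_{j'}}\chi+O(k^{-1/3})\Big). \tag{27}$$

(i) Suppose $\psi$ is supported in $[-D,D]$. To evaluate the function $X^j$ at a real number $\xi$, apply (27) to $\chi=\psi(\xi-\cdot)$, with $\phi_k$ nearest to $\xi$. If $\xi\in[\phi_m+D,\phi_j-D]$, the integral vanishes and $X^j(\xi)=O(k^{-\nu/2-1/3})$. These $\xi$ contribute $O(\sum k^{-\nu-2/3-1/2})=O(1)$ to $\|X^j\|^2$. Elsewhere, $X^j$ is bounded and vanishes outside a set of length $4D$. The component of $x^j$ in $\mathbb R^3$ is the tail of a convergent series.

(ii) Only indices with $\phi_l-\phi_k$ bounded contribute to the inner product, and over them $\sum s_l\sigma_l=O(k^{-\nu/2})$. We may thus replace $h$ by $-k^{-\nu/2}p'(\phi_k)$, with error $o(k^{-\nu})$. Now apply (27) to $\chi=-\Gamma'(\cdot-\phi_k)$.

(iii) By (23), (25) and (26), $E_{ki}=\hat\theta_i\langle p'(\phi_k),p'(\phi_i)\rangle+o(1)$ for regular $i$ with $|\phi_i-\phi_k|\le1$. □

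We describe a criterion by gradients $h^k$ and rates of decrease $r_k$, its values being $f^k=\sum_{l\ge k}r_ls_l$. Put $N_{kl}=-\langle h^k,u^l\rangle-r_l$. We call $(h^k,r_k)$ *admissible* if, for some $c>0$:

- **(a)** $\|h^k\|=O(k^{-\nu/2})$ and $\|h^{k+1}-h^k\|=O(k^{-(1+\nu)/2})$;
- **(b)** when $|\phi_l-\phi_k|\le\phi_*$, we have $N_{kl}\ge c(l-k+1)$ if $l\ge k$, and $N_{kl}\le-c(k-l)$ if $l<k$;
- **(c)** when $|\phi_j-\phi_k|>\phi_*$, we have $B_{jk}\ge c(j^{-\nu}+k^{-\nu})$.

**Lemma 3.2** *Admissible data satisfy (21) for some $L$ and all $j,k\ge m$. Moreover, for fixed $m$, the numbers $B_{jm}$ and $B_{mj}$ with $j>m$ have a positive lower bound.*

**Proof** We have $B_{jk}=\sum_{l=k}^{j-1}s_lN_{kl}$ for $j>k$, and $B_{jk}=-\sum_{l=j}^{k-1}s_lN_{kl}$ for $j<k$. If $|\phi_j-\phi_k|\le\phi_*$, then (b) gives $B_{jk}\ge c'k^{-1-\nu}|j-k|^2$ with $c'>0$, while (a) gives $\|h^j-h^k\|^2=O(k^{-1-\nu}|j-k|^2)$. For the other pairs, use (c) and $\|h^j-h^k\|^2=O(j^{-\nu}+k^{-\nu})$. □

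**Definition 3.1** *A trajectory as above, together with vectors $g_1^k$, is a model of exponent $\nu$ if $\mu_m=0$ and the following hold.*

- **(M1)** *Each sequence $(g_i^k)$ is admissible with some rates $r_k\ge\rho$, and $\langle g_i^k,e_3\rangle>0$ for $k>m$. As an alternative, the first criterion may be the linear function $\langle e_1,\cdot\rangle$.*
- **(M2)** *We have $u^k\in C_k$ for all $k$. At a regular index, $g^k\in[g_1^k,g_2^k]$, $\vartheta_2^k>0$, and either $\vartheta_1^k>0$ or $a_k+b_k>0$. At a jump, $g_1^k=e_1$, relation (5) holds, $a_k+b_k<0$ and $a_k+2b_k<0$.*
- **(M3)** *One of the admissible criteria has $r_k=\rho$ and $\langle g_i^{k+1},u^k\rangle\ge\rho-2\rho_1$ for all $k$.*

These conditions will ensure, respectively, convexity, the choice of the direction and the choice of the steplength.

### 3.2 The barrier due to the Armijo constant

**Proposition 3.1** *If $\nu>\rho_1/(2-\rho_1)$, there is a model of exponent $\nu$ without jumps.*

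**Proof** Choose $\rho\in\,]\rho_1,\min\{1,2\rho_1\}[$ with $\rho<2\nu/(1+\nu)$. Take no jumps and $\mu_k=y_1^k=y_2^k=0$. For a large integer $P$, put

$$(\hat s_k,\hat\theta_{k+1})=\begin{cases}(P^2,\,1),&\text{if $P$ divides $k$},\\(1,\,P^{-1/2}),&\text{otherwise}.\end{cases}$$

Thus most of the distance is covered in long steps, and most of the turning takes place in short ones. Then (23) holds with $\Lambda=\operatorname{av}(\hat\theta(2-\hat\theta))/(1+\nu)$, and $(y^k)$ is bounded.

The second criterion has $g_2^k=g^k$, and we give it the rates $r_k=1-(1-\rho)\hat\theta_{k+1}\ge\rho$. We give the first criterion the constant rate $\rho$ and the gradients

$$g_1^k=Qg^k+(Q-2)w^k,\qquad Q=4\sqrt P.$$

Condition (a) and the sign condition in (M1) follow from (26).

*Condition (b).* For the second criterion, Lemma 3.1(iii) gives

$$N_{kl}=(1-\rho)\hat\theta_{l+1}+\sum_{i=k+1}^lE_{ki}\ge(1-\rho)\sum_{i=k+1}^{l+1}\hat\theta_i\qquad(l\ge k),$$

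$$N_{kl}=(1-\rho)\hat\theta_{l+1}-\sum_{i=l+1}^kE_{ki}\le-\frac{3\rho}4\sum_{i=l+1}^k\hat\theta_i\qquad(l<k).$$

For the first criterion, $\langle g_1^k,u^k\rangle=-2$ and, in the same range, $-\langle g_1^k,u^i-u^{i-1}\rangle=QE_{ki}+o(1)\ge2$. This gives (b) as well.

It also gives $\langle g_1^k,u^{k-1}\rangle\ge0$. Since $\vartheta_2^k=\alpha_k\|g^k\|^2>0$, conditions (M2) and (M3) follow.

*Condition (c).* The values of criterion $i$ are $(\kappa_i+o(1))k^{-\nu}$, where $0<\kappa_1\le\kappa_2=\operatorname{av}(r\hat s)/\nu$. As $P\to\infty$, we have $\operatorname{av}(\hat\theta^2)/\operatorname{av}(\hat\theta)\to0$, and

$$\frac{\kappa}{\operatorname{av}(\hat s)}\to\frac2{1+\nu},\qquad\frac{\kappa_2}{\operatorname{av}(\hat s)}\to\frac\rho\nu.$$

So we can fix $P$ with $\kappa>\kappa_2$. With $Q_1=Q$ and $Q_2=1$, Lemma 3.1(ii) yields

$$B_{jk}=\kappa_i(j^{-\nu}-k^{-\nu})+Q_i\kappa\big(1-\Gamma(\phi_j-\phi_k)\big)k^{-\nu}+o(j^{-\nu}+k^{-\nu}).$$

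If $\Gamma(\phi_j-\phi_k)=0$, then (c) follows from $Q_i\kappa>\kappa_i$. Otherwise $j/k=1+o(1)$, and (c) follows from $\sup_{|\phi|\ge\phi_*}\Gamma(\phi)<1$. □

### 3.3 The barrier due to the endpoint rule

In the second example, the component of $u^k$ along $-e_1$ builds up and is then removed by a jump, again and again. This loss does not disappear when $\rho_1$ approaches $1$.

**Proposition 3.2** *If $\rho_1>1/2$ and $\nu>1/3$, there is a model of exponent $\nu$ whose first criterion is linear.*

**Proof** Put $\tau=\nu/2-1/6$, so that $0<\tau<\nu$ and $\nu=2\tau+1/3$. Take $g_1^k=e_1$ and $\hat\theta_k=\hat s_k=1$.

*The profile.* Choose $\gamma>0$ with $\rho_1<\gamma^2<\min\{1,\rho_1+1/6\}$, and a small $\varepsilon\in\,]0,1/6[$. Let $T$ be the continuous $1$-periodic function such that:

- $T(0)=-5/(6\gamma)$, and $T$ is affine on $[0,\varepsilon]$ and on $[1-\varepsilon,1]$;
- $T$ vanishes at $\varepsilon$ and on $[2\varepsilon,1-\varepsilon]$;
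- on $[\varepsilon,2\varepsilon]$, $T$ is a positive tent of area $\gamma$.

Define $Y_1(\zeta)=\int_\varepsilon^{\max\{\zeta,\varepsilon\}}T$ on $[0,1[$, and extend it periodically. Put

$$T_0=\int_0^1T,\qquad\bar Y=\int_0^1Y_1,\qquad Y_*=Y_1(1^-),\qquad\rho=T_0\bar Y.$$

The first three numbers tend to $\gamma$ as $\varepsilon\to0$. We can thus fix $\varepsilon$ so that

$$\rho_1<\rho<\min\{1,\rho_1+\tfrac16\},\qquad0\le Y_1\le\gamma<1,\qquad Y_1T\ge-\tfrac56,\qquad Y_*T(0)<-\tfrac45. \tag{28}$$

Let $Y_2$ be the periodic primitive of $T_0-T$ whose mean is $\bar Y$.

*The trajectory.* Put $\zeta(l)=\frac32l^{2/3}$, and take $m$ with the fractional part of $\zeta(m)$ in $[\frac13,\frac23]$. List the integers $l\ge m-1$ in increasing order, writing $l$ twice when $\lfloor\zeta(l+1)\rfloor>\lfloor\zeta(l)\rfloor$. Call this list $(l_k)_{k\ge m-1}$. The jumps are the indices with $l_k=l_{k-1}$. They have the required spacing, and $l_k=k(1+O(k^{-1/3}))$. With $\zeta_k=\zeta(l_k)$, put

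$$y_1^k=1+l_k^{\nu-\tau}Y_1(\zeta_k),\qquad y_2^k=l_k^{\nu-\tau}Y_2(\zeta_k),$$

except that $y_1^k=1$ at jumps. Put $\mu_k=-k^{\tau-\nu}T(\zeta_k)$ if the fractional part of $\zeta_k$ is at most $\varepsilon$, and $\mu_k=0$ otherwise.

Since $\tau>0$, the series $\sum k^{-1-\nu}\|y^k\|$ converges. At regular indices, with $Y_i'$ the right derivative,

$$y_i^k-y_i^{k-1}=k^\tau\big(Y_i'(\zeta_k)+O(k^{-1/3})\big),\qquad i=1,2.$$

The last three estimates of (23) follow. By (22), the quantity $\sigma_k^2+\|y^k\|^2$ increases by $(1+o(1))k^\nu$ at a regular index. It decreases by $(Y_*^2+o(1))k^{\nu+1/3}$ at a jump. Since $\|y^k\|^2=O(k^{\nu+1/3})$, the first estimate of (23) holds with $\Lambda=(1-Y_*^2)/(1+\nu)>0$.

By (26), at every index, the components of $g_2^k$ along $e_1$ and $e_2$ are

$$k^{\tau-\nu}\Big(\big(T(\zeta_k),\ T_0-T(\zeta_k)\big)+O(k^{-1/3})\Big). \tag{29}$$

We give the second criterion the constant rate $\rho$. Since $T$ is Lipschitz and $\tau-\nu-1/3=-(1+\nu)/2$, condition (a) holds. The sign condition in (M1) follows from (26) and the definition of $g_2^k$ at jumps. Also, if $i$ is a jump and $|\phi_i-\phi_k|\le\phi_*$, then $u^i-u^{i-1}=(y_1^{i-1}-1)e_1$, so

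$$E_{ki}=-Y_*T(\zeta_k)+o(1). \tag{30}$$

*Conditions (M2) and (M3).* We always have $\langle e_1,u^k\rangle=-y_1^k\le-1$, with equality at jumps and when $\mu_k>0$. Hence, using Lemma 3.1(iii), (28) and (30),

$$\begin{aligned}&\langle g_2^k,u^{k-1}\rangle=o(1),&&\langle g_2^k,u^k\rangle=-1&&\text{at a regular index},\\&\langle g_2^k,u^{k-1}\rangle=-\tfrac13,&&\langle g_2^k,u^k\rangle<-1&&\text{at a jump}.\end{aligned} \tag{31}$$

Thus $u^k\in C_k$ and $\vartheta_2^k>0$. Condition (M3) holds because $\rho-2\rho_1<-1/3$. At regular indices $g^k\in[e_1,g_2^k]$ by (24), and at jumps (5) holds with $g^k=e_1$.

Furthermore, $\vartheta_1^k=1-y_1^{k-1}=-k^{\nu-\tau}(Y_1(\zeta_k)+o(1))$. So (6) and (29) give

$$a_k+b_k=\vartheta_2^k+Y_1(\zeta_k)T(\zeta_k)+o(1),\qquad b_k=O(k^{\tau-\nu}+k^{-\tau})=o(1).$$

By (28) and (31), $a_k+b_k\ge\frac16+o(1)$ at regular indices, and $a_k+b_k\le\frac23-\frac45+o(1)$ at jumps. This proves (M2).

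*Condition (b).* Let $|\phi_i-\phi_k|\le\phi_*$. We have $E_{ki}\ge3/4$ for regular $i$. The same holds for jumps with $|i-k|\le k^{1/4}$, by (28) and (30), since $\zeta_k$ is then within $o(1)$ of an integer. The remaining jumps have $E_{ki}=O(1)$, and they form a proportion $o(1)$ of any interval of indices adjacent to $k$. So the mean of $E_{ki}$ over such an interval is at least $1/2$. With (31), we get

$$N_{kl}\ge1-\rho+\frac{l-k}2\quad(l\ge k),\qquad N_{kl}\le\frac13-\rho-\frac{k-l-1}2\quad(l<k).$$

Since $1/2<\rho<1$, this is (b).

*Condition (c).* We have $f^k=(\rho/\nu+o(1))k^{-\nu}$. Both $Y_1$ and $Y_2$ have mean $\bar Y$, so summation period by period gives

$$\langle x^k,e_i\rangle=\sum_{l\ge k}s_ly_i^l=\big(\bar Y/\tau+o(1)\big)k^{-\tau},\qquad i=1,2.$$

The oscillating terms $\pm T(\zeta_k)$ of (29) therefore cancel to leading order in $\langle g_2^k,x^j-x^k\rangle$. Using Lemma 3.1(ii), $T_0\bar Y=\rho$ and $k^{\tau-\nu}j^{-\tau}\le j^{-\nu}+k^{-\nu}$, we obtain

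$$B_{jk}=k^{-\nu}\Big(\rho\,\Phi(k/j)+\kappa\big(1-\Gamma(\phi_j-\phi_k)\big)\Big)+o(j^{-\nu}+k^{-\nu}),$$

where

$$\Phi(\xi)=\frac{\xi^\nu-1}\nu-\frac{\xi^\tau-1}\tau.$$

The function $\Phi$ is nonnegative, and $\Phi(\xi)\sim\xi^\nu/\nu$ as $\xi\to\infty$. For $|\phi_j-\phi_k|>\phi_*$, the factor of $k^{-\nu}$ is thus at least a positive constant times $1+(k/j)^\nu$. This proves (c). □

### 3.4 Proof of Theorem 3.1

If $\nu>\rho_1/(2-\rho_1)$, take the model of Proposition 3.1. Otherwise $\rho_1>1/2$ and $\nu>1/3$, and we take that of Proposition 3.2. From now on $m$ is fixed, and constants may depend on it but not on $N$.

*The starting point.* The algorithm begins with a steepest descent step, which we must supply. For $A>0$, replace $u^{m-1}$ by $\tilde u=u^{m-1}+Ae_3$. Add $Ae_3/\alpha_m$ to $g^m=g_2^m$. In the first model, also add $QAe_3/\alpha_m$ to $g_1^m$.

Since $y_3^{m-1}=y_3^m=0$, relation (24) and $u^m\in C_m$ are preserved. So is (M2): the numbers $\vartheta_i^m$ do not decrease, and in the second model $\vartheta_1^m$ and $\langle g_1^m,g_2^m\rangle$ are unchanged. Since $\langle x^k,e_3\rangle$ is nonincreasing, no $B_{jk}$ decreases. By Lemma 3.2, (21) still holds with a larger $L$.

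For an admissible criterion, $g_i^k\to0$ and $\langle g_i^k,e_3\rangle>0$ for $k>m$. Hence, for large $A$,

$$\langle g_i^k,\tilde u\rangle\ge-\rho/2\quad(k>m),\qquad\langle g_i^m,\tilde u\rangle\ge0.$$

We fix such an $A$ for which $\|g^m\|^2$ has been multiplied by a power of $2$.

Put $g^{m-1}=-\tilde u/\|\tilde u\|^2$ and $x^{m-1}=x^m-S\tilde u$, where $S=s_{m-1}$ and $S/\|g^{m-1}\|^2$ is a large power of $2$. At $x^{m-1}$, give each admissible criterion the gradient $g^{m-1}$ and the value $f^m+\rho S$. For $k\ge m$,

$$B_{m-1,k}=B_{mk}+S\big(\rho+\langle g_i^k,\tilde u\rangle\big)\ge\rho S/2,$$

$$B_{k,m-1}=(1-\rho)S+f^k-f^m-\langle g^{m-1},x^k-x^m\rangle.$$

By Lemma 3.1(i), both are at least $1$ when $S$ is large. The gradients are bounded, so (21) holds for all $j,k\ge m-1$ with one constant $L$. Condition (M3) now holds for $k=m-1$ too.

*The criteria.* Keep the indices $m-1\le k\le2(m+N)$, and work in the span of $e_1$ and the corresponding points and gradients. Its dimension is $O(N)$. Interpolate the admissible criteria there, using (21).

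Then add to $F_2$ the squared distance to a ball centred at $0$, of radius $\sup_k\|x^k\|$. This changes none of the data and increases $L$ by at most $2$. Now $F_2$ is bounded below by its linearization at $x^{m-1}$ plus this squared distance. So the level set at $x^{m-1}$ has diameter bounded independently of $N$.

*The directions.* At $x^{m-1}$, both methods project $0$ onto $C_{m-1}$. By (11), the result is $\tilde u$, and the combined gradient is $g^{m-1}$.

At a regular index, (M2) excludes a jump of the algorithm. Indeed, a jump with $\lambda_k=0$ requires $\vartheta_2^k<0$, and one with $\lambda_k=1$ requires $\vartheta_1^k<0$ and $a_k+b_k\le0$. So the algorithm projects $u^{k-1}$ onto $C_k$, and by (11) the result is the prescribed $u^k$. Since $u^k\ne u^{k-1}$, relation (5) forces $g^k$ to be the vector in (24).

At a prescribed jump, (M2) and (7) give $\lambda_k=1$, as required.

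*The steplengths.* Multiply both criteria by $2^q$. This leaves $\lambda_k$ unchanged, multiplies $g^k$ and the prescribed $s_k$ by $2^q$, and divides $u^k$ by $2^q$. The sequences $s_k/\|g^k\|^2$ and $s_k\|u^k\|^2$ are bounded, and both are divided by $2^q$. So we can choose the integer $q$, independently of $N$, such that

$$s_k\le\|g^k\|^2,\qquad\rho_2s_k\|u^k\|^2<\rho-\rho_1.$$

Then $s_k$ is one of the trial values of Step 3. Both criteria decrease by at least $\rho s_k$, so it satisfies (12). For the criterion in (M3), convexity gives

$$F_i(x^k+2s_ku^k)\ge F_i(x^{k+1})+s_k\langle g_i^{k+1},u^k\rangle\ge F_i(x^k)-2\rho_1s_k.$$

Hence $2s_k$ is rejected and, by convexity, so is every larger trial.

By induction, SFRCG started at $x^{m-1}$ follows the prescribed trajectory. In the first model, PSFRCG does too. By (13), (24) and (26), there is $c>0$ such that, for $m\le k\le m+N$,

$$G(x^k)\ge\rho_1\sum_{l=k}^{2k-1}s_l\ge c\,k^{-\nu},\qquad\min_{m-1\le l\le k}\|g^l\|^2\ge c\,k^{-\nu}.$$

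Renumbering the iterates from $0$ and decreasing $c$ completes the proof. □

**Remark 3.1** Table 1 gives some values of the exponents. The value $\rho_1=10^{-3}$ is the one used in the experiments of [5]. These are worst-case statements, in which $L$ and $R$ depend on $\nu$ and the dimension grows with $N$, so they do not predict the behaviour on those test problems. We have not decided whether (19) holds for SFRCG at the boundary value $\nu=\nu^*$.

| $\rho_1$ | $10^{-3}$ | $1/4$ | $1/2$ | $3/4$ | $9/10$ |
|---|---|---|---|---|---|
| SFRCG | $1/1999$ | $1/7$ | $1/3$ | $1/3$ | $1/3$ |
| PSFRCG | $1/1999$ | $1/7$ | $1/3$ | $3/5$ | $9/11$ |

Table 1: Exact worst-case exponents under Assumption A.
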